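\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\allowdisplaybreaks
\begin{document}

\title{Sharp Eigenvalue Shrinkage for the L$q$-Likelihood-Ratio-Type Test under Arbitrary Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under gross error contamination, the Lq-likelihood-ratio-type test (LqRT) has a weighted chi-square limit. Qin and Priebe showed that, for one fixed contaminating distribution and under a monotonicity assumption, lowering $q$ slightly from 1 moves the weights toward 1. This article determines how close to 1 the weights can be kept against all contaminating distributions at once. In general smooth models, with or without nuisance parameters, one choice of $q$ keeps every weight within $O(\eps^{1/3})$ of 1, where $\eps$ is the contamination ratio. The exponent is optimal, and the minimax $q$ is found with its exact constant in standard models. The monotonicity assumption is proved under a moment condition. For the mean of a univariate standard normal model, shrinkage holds for every inflating contamination if and only if $\eps\le 1/3$, and the corresponding threshold for the largest weight is found in every dimension.
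\end{abstract}

\section{INTRODUCTION}

The likelihood ratio test (LRT) is convenient because its null distribution is approximately chi-square. A small fraction of outliers can destroy this approximation. The limit becomes $\sum_{j=1}^r\lambda_j\chi^2_{1,j}$, a weighted sum of independent chi-square variables, and the weights can be arbitrarily large. To control them, \citet{QP} introduced the Lq-likelihood-ratio-type test (LqRT). It is built on the Lq-likelihood of \citet{FY} and reduces to the LRT at $q=1$.

Suppose the data follow $H=(1-\eps)F+\eps G$, where $F$ belongs to the model and $G$ is the contamination, and write $\lambda_j(\eps,q,G)$ for the weights. The main robustness result of \citet[Theorem 4]{QP} treats a simple null hypothesis and a fixed $G$. It gives an $\tilde\eps>0$ such that, for $\eps<\tilde\eps$ and for $q<1$ close enough to 1,
\begin{equation}\label{eq:QP}
|\lambda_j(\eps,q,G)-1|<|\lambda_j(\eps,1,G)-1|,\qquad j=1,\dots,r.
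\end{equation}
Besides regularity, it assumes that $G$ inflates every weight at $q=1$, that a matrix inequality holds for all $q$, and that the weights are monotone in $q$ near 1. The size of the gain is not quantified. Moreover, both $\tilde\eps$ and the range of $q$ depend on the unknown $G$, so no particular $q$ comes with a guarantee.

We strengthen this result in three ways. First, we bound the weights uniformly over all $G$, for composite as well as simple hypotheses, and prove matching lower bounds (Theorems \ref{thm:worst} and \ref{thm:select}). Second, for a given $G$ we prove the monotonicity, weaken the matrix inequality, and find the exact range of $q$ near 1 on which \eqref{eq:QP} holds (Theorem \ref{thm:fixed}). Third, for a normal mean we find the largest contamination ratio that works for every $G$ (Theorem \ref{thm:normal}). The first two rest on an expansion of the weights whose error bound is uniform in $\eps$, $q$ and $G$ (Theorem \ref{thm:exp}).

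Weighted chi-square limits were derived by \citet{Kent} for the misspecified LRT and by \citet{HR} for likelihood-ratio-type tests. After bias correction, the Lq-likelihood is the density power divergence criterion of \citet{BHHJ}. Apart from \citet{QP}, the work closest to ours concerns the chi-square inflation factor of \citet{Lindsay}, which \citet{GBP} and \citet{GMMP} studied for divergence and Wald-type tests. Like the change-of-variance curve of \citet{HRR}, these analyses differentiate in $\eps$ at a fixed tuning parameter. In our problem, $q$ tends to 1 and the least favorable outlier moves away as $\eps\to0$, so a uniform error bound is needed.

The worst-case formulation goes back to \citet{Huber}. Among later developments, \citet{AQP} extended the LqRT to two samples, and \citet{RSGB} and \citet{RBGB} studied breakdown points of minimum divergence estimators and their trade-off with efficiency. We know of no earlier sharp worst-case bound for the weights of the LqRT.

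Throughout, $a=1-q\in[0,1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda_1(\mathbf{M})\ge\lambda_2(\mathbf{M})\ge\cdots$ for the eigenvalues of a symmetric matrix. The densities $f_\theta$, $\theta\in\Theta\subset\mathbb{R}^p$, are positive on a common sample space. The score is $u_\theta=\partial_\theta\log f_\theta$, and primes also denote derivatives in $\theta$. The symbols $f$, $u$ and $F$ refer to the true value $\theta_0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the model but never on $\eps$, $q$ or $G$.

Section \ref{sec:prelim} defines the weights and states the regularity conditions. Section \ref{sec:main} contains the results for general models, Section \ref{sec:normal} treats the normal mean, and Section \ref{sec:select} gives the minimax $q$. We conclude in Section \ref{sec:concl} and collect all proofs in Section \ref{sec:app}.

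\section{PRELIMINARY CONCEPTS}\label{sec:prelim}

\subsection{Test Statistic and Weights}

Let $L_q(y)=(y^a-1)/a$, with $L_1=\log$. The bias-corrected Lq-likelihood of one observation and its gradient are
\[
m_a(x;\theta)=L_q(f_\theta(x))-\frac{1}{1+a}\int f_\theta^{1+a},\qquad
\psi=\partial_\theta m_a=f_\theta^a u_\theta-\xi(\theta,a),
\]
where $\xi(\theta,a)=\int f_\theta^{1+a}u_\theta$. Let $\bR=(\bI_r\ \ \mathbf{0})$ select the first $r\le p$ coordinates. The LqRT statistic for the hypothesis $\bR\theta=\vartheta$ is
\[
D_q=2\sup_{\theta}\sum_{i=1}^n m_a(x_i;\theta)-2\sup_{\bR\theta=\vartheta}\sum_{i=1}^n m_a(x_i;\theta).
\]

\begin{mydef}\label{def:weights}
For a distribution $P$, define the following functions of $(\theta,a)$:
\[
Q_P=\E_P[m_a(X;\theta)-m_a(X;\theta_0)],\quad \Psi_P=\E_P\psi,\quad \bA_P=\E_P\psi\psi^T,\quad \bB_P=-\E_P\psi'.
\]
Let $\theta^*$ maximize $Q_H$, and let $\bA$ and $\bB$ be the values of $\bA_H$ and $\bB_H$ at $(\theta^*,a)$. The weights are
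\[
\lambda_j(\eps,q,G)=\lambda_j(\bS^T\bA\bS),\qquad \bS=\bB^{-1}\bR^T(\bR\bB^{-1}\bR^T)^{-1/2}.
\]
\end{mydef}

{\it Remark:} These are the weights in the limit of $D_q$ when $\bR\theta^*=\vartheta$. For $r=p$ we have $\bS=\bB^{-1/2}$, so they are the eigenvalues of $\bA\bB^{-1}$ studied by \citet{QP}.

\subsection{Regularity Conditions}

\begin{myassump}\label{as:local}
The point $\theta_0$ is interior, the information $\bJ=\E_Fuu^T$ is positive definite, and $\int f^{1-\beta}<\infty$ for some $\beta\in(0,1)$. Near $\theta_0$, $\log f_\theta(x)$ is four times continuously differentiable in $\theta$, and there is a constant $K$ such that, for all $x$,
\[
f_\theta(x)\le K,\qquad \|\partial_\theta^k\log f_\theta(x)\|\le K(1+|u_\theta(x)|),\quad k=2,3,4.
\]
\end{myassump}

\begin{myassump}\label{as:global}
For each $\delta>0$, $\inf_{|\theta-\theta_0|\ge\delta}\int|f_\theta-f|>0$. For all $\theta\in\Theta$ and $a\in(0,1)$, $\sup_xf_\theta(x)^a\le K(1+\int f_\theta^{1+a})<\infty$.
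\end{myassump}

{\it Remark:} Because $G$ will be arbitrary, we use bounds that hold for every $x$ in place of the moment conditions of \citet{QP}. The derivative bounds are automatic in a full-rank exponential family, where all derivatives of $\log f_\theta$ are affine functions of the score. Both assumptions hold for the normal model in any dimension, with unknown mean, covariance or both. They also hold for the exponential and Poisson models and for the logistic and Student location-scale models.

In Sections \ref{sec:main} and \ref{sec:select}, all maxima over $\theta$ are taken over a small fixed closed ball $N$ centered at $\theta_0$. Some such convention is needed, since in the normal location-scale model $Q_H$ is unbounded if $G$ is a point mass and $a>0$ is much smaller than $\eps$. Assumption \ref{as:global} serves only to show that $\theta^*$ is also the unique maximizer over $\Theta$. Lemma \ref{lem:max} proves this for $\eps\le ca$, which covers the choices of $q$ in Theorems \ref{thm:worst} and \ref{thm:select}. It also does so in Theorem \ref{thm:fixed} for small $\eps$, if $G$ has a bounded density or the model densities are uniformly bounded.

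\section{ROBUST PROPERTIES OF LqRT}\label{sec:main}

\subsection{Expansion of the Weights}

\begin{mydef}
Let $\bS_0$ be the value of $\bS$ at $\bB=\bJ$, and let $v=\bS_0^Tu$ be the standardized efficient score. Put $\bT(x)=\int f''(y)\,u(y)^T\bJ^{-1}u(x)\,dy$ and
\[
\bG=-\E_F[vv^T\log f],\qquad
\bO_a=f^{2a}vv^T+f^a\,\bS_0^T(u'+a\,uu^T-\bT)\bS_0 .
\]
With $\ell(x)=1+\log(K/f(x))\ge1$, define the envelope and the size of the contamination by
\[
w_a(x)=1+|u(x)|e^{-a\ell(x)/4},\qquad s=\eps\,\E_Gw_a^2 .
\]
\end{mydef}

\begin{mythm}\label{thm:exp}
Under Assumption \ref{as:local}, there are $a_0,c,C>0$ such that, for all $a\in[0,a_0]$, all $\eps\ge0$ and all $G$ with $s\le c$,
\[
\max_{1\le j\le r}\big|\lambda_j(\eps,q,G)-1-\lambda_j(\eps\,\E_G\bO_a-a\bG)\big|\le C(a+s)^2 .
\]
\end{mythm}

{\it Remark:} The term $\eps\E_G\bO_a$ is the effect of the contamination, and $-a\bG$ is the offset produced by lowering $q$. The matrix $\bO_0$ is the standardized residual of $f''/f$ after regression on the score, which underlies the information matrix test of \citet{White}. For $a>0$ we have $s\le C\eps/a^2$ for every $G$, so no moment or symmetry condition on $G$ is involved.

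\subsection{Arbitrary Contamination}

\begin{mydef}
The worst-case distortion is $\Delta(\eps,q)=\sup_G\max_j|\lambda_j(\eps,q,G)-1|$, where $G$ ranges over all distributions and undefined weights count as infinite. Also, $M(a)=\sup_xf(x)^{2a}|v(x)|^2$.
\end{mydef}

Our lower bounds use only distributions whose weights are well defined. They require one more condition.

\begin{myassump}\label{as:tail}
The function $v$ is unbounded, and $\sup_xw_a(x)^2\le CM(a)$ for all small $a>0$.
\end{myassump}

{\it Remark:} For $r=p$, the second condition amounts to $M(a/4)=O(M(a))$. With nuisance parameters it also requires $v$ to grow as fast as $u$. The function $M$ is convex and tends to infinity as $a\downarrow0$, so it is strictly decreasing near 0. For small $\eps$, let $a_\eps$ be the unique solution near 0 of $a=\eps M(a)$. Then $a_\eps\to0$ and $\eps/a_\eps\to0$ as $\eps\to0$.

\begin{mythm}\label{thm:worst}
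Let Assumption \ref{as:local} hold.
\begin{enumerate}
\item[(a)] For $\eps\le c$, we have $\Delta(\eps,1-\eps^{1/3})\le C\eps^{1/3}$.
\end{enumerate}
Suppose further that Assumption \ref{as:tail} holds, that $\bG\ne\mathbf{0}$, and that $a_0$ is small enough.
\begin{enumerate}
\item[(b)] For all $a\in[0,a_0]$ and $\eps\in(0,1)$, we have $\Delta(\eps,q)\ge c\,[a+\min\{1,\eps M(a)\}]$. As $a+\eps M(a)\to0$,
\begin{equation}\label{eq:Delta}
\Delta(\eps,q)=\sup_x\big\|\eps f(x)^{2a}v(x)v(x)^T-a\bG\big\|+o(a+\eps M(a)).
\end{equation}
\item[(c)] As $\eps\to0$, we have $\inf_{a\in[0,a_0]}\Delta(\eps,q)\asymp a_\eps$. If $\bG$ has rank at least 2, a single point mass $G_\eps$ satisfies $\max_j|\lambda_j(\eps,q,G_\eps)-1|\ge ca_\eps$ for all $a\in[0,a_0]$.
\end{enumerate}
\end{mythm}

{\it Remark:} For a normal mean with known covariance $\sigma^2\bI$, the weights at $q=1$ are the eigenvalues of $\mathrm{Cov}_H(X)/\sigma^2$. Hence $\Delta(\eps,1)=\infty$ for every $\eps>0$, whereas part (a) gives a distortion that vanishes with $\eps$. For a normal variance $a_\eps\asymp\eps^{1/3}$ (Section \ref{sec:select}), so the exponent in (a) cannot be improved. When $\bG$ has rank at least 2, part (c) shows that even a $q$ chosen with full knowledge of $G$ has no better worst-case rate.

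\subsection{A Given Contamination}

We now return to \eqref{eq:QP}, where $G$ is fixed.

\begin{mythm}\label{thm:fixed}
Let Assumption \ref{as:local} hold and let $\bG$ be positive definite. There are $a_1,c>0$ such that the following hold whenever $\eps\,\E_G[\ell(1+|u|)^2]\le c$.
\begin{enumerate}
\item[(a)] On $[0,a_1]$, every weight is continuous in $a$ and decreases at a rate of at least $\lambda_r(\bG)/2$.
\item[(b)] If $\lambda_r(\eps,1,G)>1$, there is an $a^*\in(0,a_1)$ such that, for $a\in(0,a_1]$, \eqref{eq:QP} holds if and only if $a<a^*$. Each weight equals 1 at exactly one $a\in(0,a_1)$.
\item[(c)] If $G$ is fixed and $\bar\bO=\E_G\bO_0$ is positive definite, then as $\eps\to0$,
\[
a^*/\eps\to\min\{y>0:\lambda_j(\bar\bO-y\bG)=-\lambda_j(\bar\bO)\text{ for some }j\}.
\]
\end{enumerate}
If $\bG$ is negative definite instead, the weights strictly increase on $[0,a_1]$.
\end{mythm}

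{\it Remark:} Part (a) proves the monotonicity that is Assumption 4 of \citet{QP}. Their Assumption 3 requires $\E_F[uu^T(f^{2a}-f^a)]$ to be negative definite for all $a\in(0,1)$. Since $f^{2a}-f^a\ge a\log f$, this inequality at a single $a$ already makes $\bG$ positive definite.

{\it Remark:} The sign condition cannot be dropped, and it depends on the units of measurement. For the mean of $N(\theta,\sigma^2)$ we have $\bG=\{3+\log(2\pi\sigma^2)\}/2$. Under mild contamination, lowering $q$ from 1 therefore makes the inflation worse when $\sigma^2<e^{-3}/(2\pi)$. Theorem \ref{thm:worst}(a) needs no sign condition.

\subsection{Critical Values}

Consider the test that rejects when $D_q$ exceeds $c_\alpha$, the $1-\alpha$ quantile of $\chi_r^2$. Let $\pi_H(h)$ be its limiting rejection probability under $H$ when $\vartheta=\bR\theta^*-h/\sqrt n$. Let $\pi_0(h)$ be the same quantity for the LRT under $F$, and let $g_r$ be the $\chi^2_r$ density.

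\begin{mycor}\label{cor:level}
Let Assumption \ref{as:local} hold, and fix $\alpha$ and $h$. For $q=1-\eps^{1/3}$, we have $\sup_G|\pi_H(h)-\pi_0(h)|=O(\eps^{1/3})$ as $\eps\to0$. If Assumption \ref{as:tail} also holds, then as $a+\eps M(a)\to0$,
\[
\sup_G\pi_H(0)=\alpha+\frac{c_\alpha g_r(c_\alpha)}{r}\{\eps M(a)-a\tr\bG\}+o(a+\eps M(a)).
\]
\end{mycor}

{\it Remark:} To first order, the ordinary chi-square critical value is therefore valid against every contamination when $a\tr\bG$ exceeds $\eps M(a)$, and invalid when it falls short. The hypothesis here concerns $\theta^*$. A contamination that moves $\bR\theta^*$ away from $\bR\theta_0$ causes a bias, which the weights do not measure. For a normal mean, the worst case is asymptotically attained by a symmetric two-point $G$, for which $\theta^*=\theta_0$.

\section{MEAN OF NORMAL DISTRIBUTION}\label{sec:normal}

Let $f_\theta$ be the $N(\theta,\sigma^2\bI_d)$ density with $\sigma$ known, and let $r=p=d$. In this section $\eps$ need not be small, and $\theta^*$ is the maximizer over $\mathbb{R}^d$.

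\begin{mydef}
Put $\Lambda=\log(2\pi\sigma^2)$ and
\[
\eps_d=\frac12\bigg(1-\sqrt{\frac{d}{d+8}}\bigg),\qquad k=\frac{1-\eps_d}{\eps_d},\qquad
\Lambda_d=\frac{(k-2)(2k^2+1)}{(k+1)(k-1)^2}.
\]
\end{mydef}

\begin{mythm}\label{thm:normal}
Suppose that $\Lambda\ge\Lambda_d$.
\begin{enumerate}
\item[(a)] If $\eps\le\eps_d$, then for every $G$ with finite second moments, $\lambda_1(\eps,q,G)<\lambda_1(\eps,1,G)$ for all $q<1$ close enough to 1. For such $q$, \eqref{eq:QP} holds for $j=1$ whenever $\lambda_1(\eps,1,G)>1$.
\item[(b)] If $\eps>\eps_d$, there is a $G$ with finite moments and $\lambda_d(\eps,1,G)>1$ such that $\lambda_1(\eps,q,G)>\lambda_1(\eps,1,G)$ for all $q<1$ close enough to 1.
\item[(c)] If $d\ge2$, the conclusion of (b), with the smallest weight in place of the largest, holds for every $\eps\in(0,1)$.
\end{enumerate}
\end{mythm}

{\it Remark:} We have $\eps_1=1/3$, $\eps_2\approx0.276$, $\eps_3\approx0.239$ and $\eps_d\sim2/d$. Also $\Lambda_1=0$, $\Lambda_2\approx0.96$, $\Lambda_3\approx1.26$ and $\Lambda_d<2$. The theorem thus covers $\sigma=1$ for $d\le3$, and $\sigma\ge1.09$ in every dimension.

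{\it Remark:} In one dimension, the best $\tilde\eps$ in \eqref{eq:QP} that is valid for all inflating $G$ is exactly $1/3$. In higher dimensions, the largest weight still has a uniform threshold, but by part (c) no positive $\tilde\eps$ works for all weights and all $G$. A uniform guarantee must then take another form, such as Theorem \ref{thm:worst}.

\section{SELECTION OF $q$}\label{sec:select}

Given a bound $\eps$ on the contamination ratio, we choose $q$ to minimize $\Delta(\eps,q)$.

\begin{mythm}\label{thm:select}
Let Assumptions \ref{as:local} and \ref{as:tail} hold. Suppose that $\bG=\gamma\bI_r$ and $M(a)\sim\mu a^{-\kappa}$ as $a\downarrow0$, with $\gamma,\mu,\kappa>0$. As $\eps\to0$,
\[
\inf_{a\in[0,a_0]}\Delta(\eps,q)\sim\gamma a^\circ,\qquad a^\circ=\Big(\frac{\mu\eps}{2\gamma}\Big)^{1/(1+\kappa)} .
\]
A choice of $a\in[0,a_0]$ attains this value asymptotically if and only if $a\sim a^\circ$.
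\end{mythm}

{\it Remark:} If $f<1$, the infimum may be taken over all $q\in(0,1]$. Indeed, at $G=F$ we then have $\bA\preceq\E_F[f^{2a}uu^T]\prec\E_F[f^auu^T]=\bB$ for $a\in[a_0,1]$. By continuity, $\Delta$ is bounded away from zero on that range.

In the three models below, write $Y$ for the observation in standard units. Then $v$ equals $Y$, $(Y^2-1)/\sqrt2$ and $Y-1$, respectively, and direct calculation gives the table. Its last column assumes $\gamma>0$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Parameter & $M(a)\sim$ & $\gamma$ & Minimax $1-q$\\
\hline
Mean of $N(\theta,\sigma^2\bI_d)$ & $1/(ea)$ & $(d+2+d\Lambda)/2$ & $\{\eps/(2e\gamma)\}^{1/2}$\\
Variance of $N(0,\sigma^2)$ & $2/(ea)^2$ & $(5+\Lambda)/2$ & $\{\eps/(e^2\gamma)\}^{1/3}$\\
Exponential mean $\sigma$ & $1/(ea)^2$ & $3+\log\sigma$ & $\{\eps/(2e^2\gamma)\}^{1/3}$\\
\hline
\end{tabular}
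\end{center}
For the mean of $N(\theta,1)$, the minimax choice is $q\approx1-0.276\sqrt\eps$, with distortion about $0.667\sqrt\eps$. By Corollary \ref{cor:level}, the chi-square critical value becomes valid for all $G$ at the slightly lower value $q\approx1-0.390\sqrt\eps$.

\section{CONCLUSION}\label{sec:concl}

We have shown that a single value of $q$ controls the weights of the LqRT against every contaminating distribution. The best possible control comes from balancing the largest inflation, $\eps M(a)$, against the offset $a\bG$. For a given contamination, the sign of $\bG$ decides whether lowering $q$ helps, and for a normal mean the range of $\eps$ on which it always lowers the largest weight is known exactly.

These results concern the unadjusted statistic $D_q$. Statistics studentized by estimates of $\bA$ and $\bB$, as in \citet{Kent}, are another way to restore a chi-square limit. Outside Section \ref{sec:normal}, our bounds require small $\eps$ and fixed dimension. The exact threshold for $\Lambda<\Lambda_d$ and a choice of $q$ that adapts to an unknown $\eps$ remain open.

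\section{APPENDIX}\label{sec:app}

\subsection{Two Lemmas}

\begin{mylem}\label{lem:env}
Under Assumption \ref{as:local}, the ball $N$ and a number $a_0\in(0,\beta]$ can be chosen so that the following hold for $\theta\in N$, $a\in[0,a_0]$ and all $x$.
\begin{enumerate}
\item[(i)] $1+|u|\le C\ell$, $w_a\le C/a$, and $\bO_a=f^{2a}vv^T+O(w_a)=O(w_a^2)$.
\item[(ii)] $\|\partial_\theta^i\psi\|\le Cw_a$ for $i=0,1,2$, and $\|\partial_a\partial_\theta^i\psi\|\le C\ell(1+|u|)$ for $i=0,1$.
\item[(iii)] The functions $\xi$, $\xi'$, $\Psi_F$, $\bA_F$ and $\bB_F$ are twice continuously differentiable in $(\theta,a)$. Moreover, $\xi$ and $\xi'$ are $O(a)$, and $\bB_F\succeq\bJ/2$.
\end{enumerate}
\end{mylem}

\begin{proof}
The first step is a self-bounding argument familiar from the relaxed smoothness condition of \citet{ZHSJ}. Take a ball of radius $\rho\le1/(2K)$ on which Assumption \ref{as:local} holds. On it, Gr\"onwall's inequality gives $1+|u_\theta|\le2(1+|u|)$. If $u\ne0$, Taylor's formula at $\theta=\theta_0+\rho u/|u|$ gives
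\[
\log K\ge\log f+\rho|u|-K\rho^2(1+|u|),
\]
so $|u|\le1+2\ell/\rho$. Since $f=Ke^{1-\ell}$, part (i) follows.

We now have $|\log f_\theta-\log f|\le C|\theta-\theta_0|\ell$, and we choose $N$ so that this is at most $\beta\ell/2$. Then $f_\theta^a\le Ce^{-a\ell/2}$ and $f_\theta^{1+a}\le Cfe^{\beta\ell/2}$. The function $\log f_\theta$ and its first four derivatives are $O(\ell)$, and $\E_Fe^{\beta\ell}<\infty$. Dominated convergence gives the smoothness in (iii). Since $\xi(\theta,0)\equiv0$, both $\xi$ and $\xi'$ are $O(a)$. Since $\bB_F(\theta_0,0)=\bJ$, shrinking $N$ and $a_0$ gives $\bB_F\succeq\bJ/2$.

Each term of $\partial_\theta^i(f_\theta^au_\theta)$ is $a^{j-1}f_\theta^a$ times a product of $j\le i+1$ derivatives of $\log f_\theta$. It is therefore at most $C(1+|u|)(a\ell)^{j-1}e^{-a\ell/2}\le Cw_a$. For $i\le1$, differentiating in $a$ multiplies these terms by $\log f_\theta$ and, if $i=1$, adds $f_\theta^au_\theta u_\theta^T$. This proves (ii).
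\end{proof}

\begin{mylem}\label{lem:max}
Let Assumption \ref{as:local} hold, $a\le a_0$ and $s\le c$. Then $\bB_H\succeq\bJ/8$ on $N$, the maximizer $\theta^*$ over $N$ is unique and interior, and $|\theta^*-\theta_0|\le Cs$. Under Assumption \ref{as:global}, it is the unique maximizer over $\Theta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $0<\eps\le ca$.
\item[(ii)] $\E_G\ell<\infty$, either $G$ has a bounded density or the $f_\theta$ are uniformly bounded, and $\eps$ is below a constant depending on $G$.
\end{enumerate}
\end{mylem}

\begin{proof}
Note that $\eps\le s$. Lemma \ref{lem:env} gives $\bB_H\succeq(1-\eps)\bJ/2-Cs\bI\succeq\bJ/8$, so $Q_H$ is strongly concave on $N$. Since $\Psi_F(\theta_0,a)=0$, its gradient at $\theta_0$ is $O(s)$. Thus $0\le Q_H(\theta^*)\le Cs|\theta^*-\theta_0|-c|\theta^*-\theta_0|^2$, which proves the local claims.

Let $\theta\notin N$ and $V=\int f_\theta^{1+a}$. Direct calculation gives
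\[
-Q_F(\theta)=\int\!\!\int_{f_\theta}^{f}(f-y)\,y^{a-1}\,dy\ \ge\ \frac12\int(f-f_\theta)^2\max(f,f_\theta)^{a-1}.
\]
On the set $\{f>f_\theta\}$, the Cauchy--Schwarz inequality shows that the right side is at least $(\int|f-f_\theta|)^2/(8\int f^{1-a})\ge c$. Restricting instead to $\{f_\theta\ge2f\}$ shows that it is at least $(V-C)/8$. Hence $Q_F(\theta)\le-c(1+V)$.

In case (i), Assumption \ref{as:global} gives $Q_G(\theta)\le\sup_xf_\theta^a/a+C\le C(1+V)/a$. In case (ii), $\E_Gm_a(X;\theta_0)\ge-C\E_G\ell$, and $\E_Gm_a(X;\theta)$ is bounded above uniformly in $(\theta,a)$. This is clear for uniformly bounded $f_\theta$. If $G$ has a bounded density $g$, the last display with $g$ in place of $f$ gives $\E_Gm_a(X;\theta)\le L_q(\sup g)$. In both cases, $Q_H(\theta)<0=Q_H(\theta_0)$ outside $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

Put $t=a+s$ and $\delta=\theta^*-\theta_0=O(s)$. Since $\Psi_F(\theta_0,a)=0$, Lemma \ref{lem:env} gives
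\[
\Psi_F(\theta^*,a)=-\bJ\delta+O(t^2),\qquad \eps\Psi_G(\theta^*,a)=\eps\E_G[f^au]+O(t^2).
\]
The equation $\Psi_H(\theta^*,a)=0$ therefore yields
\begin{equation}\label{eq:delta}
\delta=\eps\bJ^{-1}\E_G[f^au]+O(t^2).
\end{equation}

Let $\bW_P=\bA_P-\bB_P$. Differentiation under the integral sign shows that
\[
\bW_F(\theta_0,a)=\E_F[(f^{2a}-f^a)uu^T]-\xi\xi^T,\qquad \bW_F(\theta,0)=\int f\,\frac{f_\theta''}{f_\theta}.
\]
As $\int f''$ and $\int f'''$ vanish, at $(\theta_0,0)$ we have
\begin{equation}\label{eq:WF}
\bW_F=\mathbf{0},\qquad\partial_a\bW_F=\E_F[uu^T\log f],\qquad \partial_\theta\bW_F[\delta]=-\int f''\,u^T\delta .
\end{equation}
Taylor's formula and \eqref{eq:delta} give
\[
(1-\eps)\bW_F(\theta^*,a)=a\,\E_F[uu^T\log f]-\eps\E_G[f^a\bT]+O(t^2).
\]
The $\theta$-derivative of $\psi\psi^T+\psi'$ is $O(w_a^2)$, and $\xi$ and $\xi'$ are $O(a)$. Hence
\[
\eps\bW_G(\theta^*,a)=\eps\E_G[f^{2a}uu^T+f^a(u'+a\,uu^T)]+O(t^2).
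\]
Adding the last two displays, we find that $\bA-\bB=O(t)$ and
\[
\bS_0^T(\bA-\bB)\bS_0=\eps\E_G\bO_a-a\bG+O(t^2).
\]
Finally, $\bB=\bJ+O(t)$, so $\bS=\bS_0+O(t)$. Since $\bS^T\bB\bS=\bI_r$,
\begin{equation}\label{eq:matrix}
\bS^T\bA\bS=\bI_r+\bS^T(\bA-\bB)\bS=\bI_r+\eps\E_G\bO_a-a\bG+O(t^2).
\end{equation}
Weyl's inequality completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:worst} and \ref{thm:select}}

{\it Upper bounds.} By Lemma \ref{lem:env}(i), $s\le C\eps/a^2$ and $\|\eps\E_G\bO_a\|\le Cs$. Theorem \ref{thm:exp} with $a=\eps^{1/3}$ gives part (a).

Under Assumption \ref{as:tail}, $s\le C\eps M(a)$, and $\eps\sup_xw_a=o(\eps M(a))$ as $a\to0$. Thus, uniformly in $G$,
\begin{equation}\label{eq:lead}
\bS^T\bA\bS-\bI_r=\E_G[\eps f^{2a}vv^T-a\bG]+o(a+\eps M(a)).
\end{equation}
The norm is convex, so the supremum over $G$ of the norm of the expectation equals its supremum over point masses. This proves \eqref{eq:Delta}.

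{\it Lower bounds.} The choice $G=F$ gives $H=F$. Theorem \ref{thm:exp} with $\eps=0$ then shows, for $a_0$ small, that
\begin{equation}\label{eq:low1}
\Delta(\eps,q)\ge a\|\bG\|/2 .
\end{equation}
For $b\in(0,a_0]$, choose $x_b$ with $f(x_b)^{2b}|v(x_b)|^2\ge M(b)/2$. At this point, Assumption \ref{as:tail} gives
\[
|u|^2e^{-b\ell/2}\le CM(b)\le Cf^{2b}|v|^2\le C|u|^2e^{-2b\ell}.
\]
Hence $b\,\ell(x_b)\le C$ and $|u(x_b)|^2\asymp|v(x_b)|^2\asymp M(b)$.

Contaminate $F$ by a mass $\eps'\le\eps$ at $x_b$. The resulting distribution has the form $(1-\eps)F+\eps G$. Put $y=\eps'M(b)$. Then $s\le Cy$ for every $a\in[0,a_0]$. If $y\le c_1$ for a small constant $c_1$, Theorem \ref{thm:exp} gives
\begin{equation}\label{eq:low2}
\max_j|\lambda_j-1|\ge\big\|\eps'(f^{2a}vv^T)(x_b)-a\bG\big\|-CyM(b)^{-1/2}-C(a+y)^2 .
\end{equation}
For $a\le b$, we have $\eps'f(x_b)^{2a}|v(x_b)|^2\ge cy$. If $c_1$ and $a_0$ are small enough, the right side of \eqref{eq:low2} is then at least $cy-Ca$. Take $y=\min\{c_1,\eps M(b)\}$, with $b=a$ if $a>0$ and with $b\downarrow0$ if $a=0$. Together with \eqref{eq:low1}, this proves the lower bound in (b).

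{\it Part (c).} Since $M$ is decreasing, $a+\eps M(a)\ge a_\eps$ on $[0,a_0]$. Part (b) therefore gives $\inf_a\Delta\ge ca_\eps$, and \eqref{eq:Delta} at $a=a_\eps$ gives the reverse inequality up to a constant.

Now take $b=a_\eps$ and $\eps'=\eps$, so that $y=a_\eps$. For $a\le c_2a_\eps$ with $c_2$ small, the bound $cy-Ca$ is at least a constant times $a_\eps$. For larger $a$, let $\varsigma>0$ be the second largest singular value of $\bG$. The distance from $a\bG$ to any matrix of rank one is at least $a\varsigma$. The right side of \eqref{eq:low2} is thus at least $a\varsigma-Ca^2-o(a_\eps)\ge c_2a_\eps\varsigma/2$, for small $a_0$ and $\eps$.

{\it Theorem \ref{thm:select}.} If $\Delta(\eps,q)=O(a^\circ)$, the lower bound in (b) confines $z=a/a^\circ$ to a compact subset of $(0,\infty)$. Since $\inf_xf^{2a}|v|^2\le C$, the supremum in \eqref{eq:Delta} equals $\max\{\gamma a,\eps M(a)-\gamma a\}+O(\eps)$. Hence, uniformly on such compact sets,
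\[
\Delta(\eps,q)=\gamma a^\circ\big[\max\{z,\,2z^{-\kappa}-z\}+o(1)\big].
\]
The maximum is smallest exactly at $z=1$, where it equals 1. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Let $\tau=\eps\E_G[\ell(1+|u|)^2]$, so that $s\le\tau$ for all $a$. By Lemma \ref{lem:env}(ii), the functions $\eps\Psi_G$, $\eps\bA_G$ and $\eps\bB_G$ are continuously differentiable in $(\theta,a)$, with derivatives $O(\tau)$. By Lemma \ref{lem:max} and the implicit function theorem, $\theta^*$ is continuous on $[0,a_0]$, and in the interior $d\theta^*/da=\bB^{-1}\partial_a\Psi_H(\theta^*,a)$. Since $\partial_a\Psi_F(\theta_0,a)=0$ and $\theta^*-\theta_0=O(\tau)$, this derivative is $O(\tau)$.

It follows from \eqref{eq:WF} that
\[
\frac{d}{da}(\bA-\bB)=\E_F[uu^T\log f]+O(a+\tau).
\]
Also $d\bS/da=O(1)$, $\bS=\bS_0+O(a+\tau)$ and $\bA-\bB=O(a+\tau)$. Differentiating the first equality in \eqref{eq:matrix}, we obtain
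\[
\frac{d}{da}\,\bS^T\bA\bS=-\bG+O(a+\tau).
\]
For $a_1$ and $c$ small, the error has norm at most $\lambda_r(\bG)/2$. Integration and Weyl's inequality give (a). The negative definite case is identical, with the sign reversed.

For (b), write $\lambda_j[a]$ for the $j$th weight. We have $1<\lambda_j[0]\le1+C\tau$. After decreasing $c$, part (a) gives $\lambda_j[a_1]<2-\lambda_j[0]$. So $\lambda_j[a]$ crosses each of the levels $1$ and $2-\lambda_j[0]$ exactly once. The $j$th inequality in \eqref{eq:QP} holds precisely before the second crossing, and $a^*$ is the earliest of these second crossings.

For (c), Theorem \ref{thm:exp} and dominated convergence give $(\lambda_j[y\eps]-1)/\eps\to\lambda_j(\bar\bO-y\bG)$ for each $y\ge0$. In particular, (b) applies for small $\eps$. Both sides are continuous and strictly decreasing in $y$, so the crossing points converge. \qed

\subsection{Proof of Corollary \ref{cor:level}}

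Fix $a>0$ and $H$. The first three $\theta$-derivatives of $m_a$ are bounded on $N$. Hence the Hessian of $n^{-1}\sum_im_a(x_i;\theta)$ converges to $-\bB_H\preceq-\bJ/8$ uniformly on $N$, and $n^{-1/2}\sum_i\psi(x_i;\theta^*)$ converges to $N(0,\bA)$. Both maximizers in $D_q$ are then within $O_p(n^{-1/2})$ of $\theta^*$. Maximizing the quadratic expansion with and without the constraint gives
\[
\pi_H(h)=\Pr\big\{|Z+(\bR\bB^{-1}\bR^T)^{-1/2}h|^2>c_\alpha\big\},\qquad Z\sim N(0,\bS^T\bA\bS).
\]
This is a smooth function of $(\bB,\bS^T\bA\bS)$ near $(\bJ,\bI_r)$, where it equals $\pi_0(h)$. Both arguments are within $O(a+s)$ of that point, which proves the first claim.

At $h=0$, it is a smooth symmetric function of the weights, and its derivative along the diagonal at $(1,\dots,1)$ is $c_\alpha g_r(c_\alpha)$. Hence
\[
\pi_H(0)=\alpha+r^{-1}c_\alpha g_r(c_\alpha)\tr(\bS^T\bA\bS-\bI_r)+O((a+s)^2).
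\]
Taking the trace in \eqref{eq:lead} and the supremum over $G$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

Measure the observations from $\theta_0$ in units of $\sigma$, so that $F$ becomes $N(0,\bI)$ and $\sigma$ enters the weights only through a factor $e^{-ad\Lambda/2}$. Expectations are under $H$ unless marked. Let $Y=X-\E X$ and $\bSig=\E YY^T$, and let $\mathbf{e}_j$ be the coordinate vectors. The weights at $q=1$ are the eigenvalues of $\bSig$.

{\it Step 1: the maximizer.} Write $\theta^*=\E X+\delta_a$. Then $\delta_a$ minimizes
\[
\rho_a(\delta)=a^{-1}\E[1-e^{-a|Y-\delta|^2/2}].
\]
We have $\rho_a(0)\le\tr\bSig/2$, while $\rho_a(\delta)\ge\Pr(|Y|\le T)(1-e^{-aT^2/2})/a$ for $|\delta|\ge2T$. For a large fixed $T$ and small $a$, minimizers therefore exist and satisfy $|\delta_a|<2T$. On this ball the Hessian of $\rho_a$ tends uniformly to $\bI$, so the minimizer is unique for small $a$.

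Put $Y_a=Y-\delta_a$ and $U=|Y|+2T$. The stationarity equation reads $\delta_a=-\E[Y_a(1-e^{-a|Y_a|^2/2})]$. By dominated convergence,
\[
|\delta_a|\le\E[U\min(1,aU^2)]=\sqrt a\,\E\big[U^2\min\{(\sqrt a\,U)^{-1},\sqrt a\,U\}\big]=o(\sqrt a).
\]

{\it Step 2: the derivative at $q=1$.} For a unit vector $z$, the Rayleigh quotient $z^T\bA z/z^T\bB z$ is
\[
R_a(z)=e^{-ad\Lambda/2}\,\frac{\E[(z^TY_a)^2e^{-a|Y_a|^2}]}{\E[\{1-a(z^TY_a)^2\}e^{-a|Y_a|^2/2}]}.
\]
It tends to $z^T\bSig z$ uniformly in $z$, so the weights are continuous at $q=1$. Let $z_a\to z$ as $a\downarrow0$. By dominated convergence, the denominator at $z_a$ is $1-a(z^T\bSig z+\tr\bSig/2)+o(a)$. By Step 1, the numerator is
\[
z_a^T\bSig z_a+o(a)-a\,\E\big[(z_a^TY_a)^2(1-e^{-a|Y_a|^2})/a\big].
\]
Fatou's lemma now gives
\begin{equation}\label{eq:fatou}
\limsup_{a\downarrow0}\frac{R_a(z_a)-z_a^T\bSig z_a}{a}\le-\Phi(z),
\end{equation}
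where, with $\lambda=z^T\bSig z$,
\[
\Phi(z)=\E[(z^TY)^2|Y|^2]-\lambda^2-\tfrac12\lambda\tr\bSig+\tfrac12d\Lambda\lambda\ \in(-\infty,\infty].
\]
If $G$ has finite fourth moments, dominated convergence shows that the quotient in \eqref{eq:fatou} converges to $-\Phi(z)$.

{\it Step 3: if $\eps\le\eps_d$, then $\Phi(z)>0$ for every leading eigenvector $z$ of $\bSig$.} The contamination neighborhoods are nested, so we may take $\eps=\eps_d=1/(k+1)$. The definition of $\eps_d$ gives $\eps_d(1-\eps_d)=2/(d+8)$, $d/2=(k-1)^2/k$ and $k\ge2$. We may also assume that $z=\mathbf{e}_1$ and that $\Phi(z)$ is finite.

Under $F$, $Y_1$ is $N(-m,1)$ for some $m$. Since $\E Y_1=0$, we have $\E_GY_1=km$. Put $b=\E_FY_1^2=1+m^2$. Then
\[
\lambda\ge(1-\eps)b+\eps k^2m^2=kb-t_0,\qquad t_0=\frac{k^2}{k+1}.
\]
So $\lambda=kb-t$ with $t=t_0-y$ for some $y\ge0$.

Next, $\mathrm{Var}_F(Y_1^2)=4b-2$ and $\E_GY_1^2-b=(\lambda-b)/\eps$. Decomposing the variance of $Y_1^2$ over the two mixture components gives
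\[
\E Y_1^4-\lambda^2\ge(1-\eps)(4b-2)+k(\lambda-b)^2.
\]
Also $\E[Y_1^2Y_j^2]\ge(1-\eps)b$ for $j\ge2$, and $\tr\bSig\le d\lambda$. With $\eta=d\Lambda_d/2=(k-2)(2k^2+1)/\{k(k+1)\}$, we obtain
\[
\Phi(z)\ge k(\lambda-b)^2-\frac{(k-1)^2}{k}\lambda^2+\frac{(2k^2-k+2)b-2k}{k+1}+\eta\lambda .
\]
Substitute $\lambda=kb-t$. The first two terms become $(2-1/k)t^2-2(k-1)bt$, and the total coefficient of $b$ becomes $2(k-1)y\ge0$. Since $b\ge1$,
\begin{align*}
\Phi(z)&\ge\frac{2k-1}{k}\,t^2-\eta t+2(k-1)y-\frac{2k}{k+1}\\
&=\frac{2k-1}{k}\,y^2-\frac{2k^2+k+2}{k(k+1)}\,y+\frac{3k^2(k-1)}{(k+1)^2}.
\end{align*}
This quadratic in $y$ has negative discriminant, because for $k\ge2$,
\[
(2k^2+k+2)^2\le9k^4<18k^4\le12k^3(2k-1)(k-1).
\]
Hence $\Phi(z)>0$.

{\it Part (a).} Suppose that $\lambda_1(\eps,q,G)\ge\lambda_1(\bSig)$ along a sequence $a\downarrow0$. Let $z_a$ maximize $R_a$, and pass to a subsequence with $z_a\to z$. Then $z$ is a leading eigenvector of $\bSig$, and $R_a(z_a)\ge\lambda_1(\bSig)\ge z_a^T\bSig z_a$. By \eqref{eq:fatou}, $\Phi(z)\le0$, which contradicts Step 3. The claim about \eqref{eq:QP} follows from continuity at $q=1$.

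{\it Part (b).} Choose $\eps'$ with $\eps_d<\eps'<\min(\eps,1/2)$, so that $\nu=\eps'(1-\eps')>2/(d+8)$. Let $H_1$ be the mixture of $F$, with weight $1-\eps'$, and a point mass at $T\mathbf{e}_1$. If $d=1$, take $H=H_1$ and $\omega=0$. Otherwise take $H=(1-\omega)H_1+\omega H_2$, where $H_2$ is uniform on the points $T(\eps'\mathbf{e}_1\pm\zeta\mathbf{e}_j)$, $j\ge2$, and $\omega\zeta^2/(d-1)=(1-\omega)^2\nu$. For small $\omega>0$, this $H$ has the form $(1-\eps)F+\eps G$.

The matrix $\bSig$ is diagonal, and as $T\to\infty$,
\[
\frac{\bSig}{T^2}\to(1-\omega)\nu\,\mathrm{diag}(1,1-\omega,\dots,1-\omega),\qquad
\frac{\E[Y_1^2|Y|^2]}{T^4}\to(1-\omega)\nu(1-3\nu).
\]
Thus $\Phi(\mathbf{e}_1)/T^4\to\nu\{1-(d+8)\nu/2\}+O(\omega)$, which is negative for small $\omega$. For large $T$, all eigenvalues of $\bSig$ exceed 1 and $\mathbf{e}_1$ is the leading eigenvector. Step 2 gives $\lambda_1(\eps,q,G)\ge R_a(\mathbf{e}_1)>\lambda_1(\bSig)$ for small $a>0$.

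{\it Part (c).} Let $G$ be the equal mixture of $N(0,4\bI)$ and the uniform distribution on $\{\pm T\mathbf{e}_j:j<d\}$. The distribution $H$ is invariant under sign changes of the coordinates. For small $a$, uniqueness then gives $\delta_a=0$, and $\bA$ and $\bB$ are diagonal. The weights are therefore the numbers $R_a(\mathbf{e}_j)$.

The smallest eigenvalue of $\bSig$ is $1+\eps$. It is simple, with eigenvector $\mathbf{e}_d$. The moment $\E[Y_d^2|Y|^2]$ does not depend on $T$, while $\tr\bSig\to\infty$ as $T\to\infty$. So $\Phi(\mathbf{e}_d)<0$ for large $T$, and Step 2 gives $\lambda_d(\eps,q,G)=R_a(\mathbf{e}_d)>1+\eps$ for small $a>0$. \qed

\end{document}
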